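# Exact Answers in Confidential Databases: A Two-Thirds Power Law for Query Restriction and Consistent Perturbation

Claude

*Autonomous unpublished manuscript*

The hybrid method of Nunez, Garfinkel, and Gopal answers part of a target set of queries exactly, and then perturbs the data in a way that preserves those answers. We determine, up to constant factors, how many exact answers a method of this kind can guarantee for $m$ SUM queries that each involve at least two records. The number is $\Theta(m^{2/3})$.

For the upper bound we give target sets in which every choice of $Cm^{2/3}$ answers discloses more than half of the database. For the lower bound we show that every target set, on a database of any size, admits a perturbation that moves each record by between one and two units and leaves $cm^{2/3}$ answers exact. A randomized algorithm finds it in expected polynomial time, and the ratio two cannot be reduced. Thus, in the worst case, moving all records by nearly equal amounts costs only a constant factor more than merely preventing exact disclosure.

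*Subject classifications:* statistical databases; query restriction; data perturbation; worst-case analysis; discrepancy; Littlewood–Offord problem.

## 1. Introduction

A database manager (DBM) who holds confidential values usually knows in advance which statistics her users want most. Nunez et al. (2007) propose that she treat this target set in two phases. She first selects queries whose exact answers reveal no individual value. She then changes the data without affecting the selected answers, and uses the changed data for all other queries. In their experiments many target queries are answered exactly. Their analysis compares a greedy selection with the optimal one, but leaves open how large the optimal selection must be. It also leaves open how much the data must be distorted if every value is to move.

Finding an optimal selection is $\mathcal{NP}$-hard (Chin and Ozsoyoglu 1982), and the extremal results known to us concern particular target sets. Miller et al. (1991) show that, of all SUM queries on $n$ records, at most $\binom{n}{\lfloor n/2\rfloor}$ can be answered safely. Griggs (1999) develops the connection with the Littlewood–Offord problem. Range queries and other restricted classes are treated by Brankovic et al. (2000) and Ahlswede and Aydinian (2011). Nabar et al. (2006) study how soon an auditor must refuse one of a stream of random queries.

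In terms of the number $m$ of target queries, the theorem of Miller et al. shows that the best selection may have only $O(m/\sqrt{\log m})$ members. We show that the true worst case is polynomially smaller, of order $m^{2/3}$. More surprisingly, a selection of this order always exists together with a consistent perturbation whose entries all have the same magnitude up to a factor of two. To our knowledge neither bound has appeared before.

### 1.1. Safe Sets and Moderate Perturbations

Let $a\in\mathbb R^n$ be the confidential vector, $N:=\{1,\dots,n\}$, and $M:=\{1,\dots,m\}$. A SUM query is a vector $q\in\{0,1\}^n$, which we identify with its support. Its answer is $q^Ta$ and its *size* is $|q|$. MEAN queries are multiples of SUM queries and need no separate treatment. The target queries $q_1,\dots,q_m$ have positive rational weights $w_j$, and $W(K):=\sum_{j\in K}w_j$ for $K\subset M$.

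A set $K$ *discloses* record $i$ if the canonical vector $e_i$ lies in the span of $\{q_j:j\in K\}$. It is *safe* if it discloses no record. Problem OPT of Nunez et al. asks for a safe set of maximum weight. A query of size one belongs to no safe set, so any guarantee must exclude such queries.

For $x\in\mathbb R^n$ let
$$K(x):=\{j\in M: q_j^Tx=0\}.$$
These are the queries that remain exact when a multiple of $x$ is added to $a$. We call $x$ *moderate* if
$$1\le |x_i|\le 2\quad\text{for all } i\in N.$$

If $x$ is moderate then $K(x)$ is safe, because $x$ is orthogonal to no $e_i$. A safe set, however, need not admit a moderate perturbation. For example, the queries $\{1,2\},\{1,3\},\dots,\{1,n-1\}$ and $\{2,\dots,n\}$ form a safe set for $n\ge3$, but every perturbation consistent with them is a multiple of $(1,-1,\dots,-1,n-2)^T$.

### 1.2. An Overview

Section 2 gives target sets on which every safe set is small. Section 3 gives the matching guarantee and an algorithm that achieves it. Section 4 determines the worst case as a function of both $m$ and $n$, and applies the guarantee to the interval protection condition of Nunez et al. Section 5 lists open questions. The proofs are in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants.

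## 2. Query Restriction: A Limit on Exact Answers

THEOREM 1. *There is a constant $\gamma>0$ with the following property. Let $n$ be sufficiently large, and draw $m\le\gamma n^{3/2}$ queries independently and uniformly from $\{0,1\}^n$. With probability at least $1-2^{-n}$, every set of $2n$ of these queries discloses more than $n/2$ records.*

Take $n=\lceil (m/\gamma)^{2/3}\rceil$. With high probability the queries are distinct and each involves at least a third of the database. Nevertheless, every safe set has $O(m^{2/3})$ members. No improvement of the selection algorithm can help on these instances, and neither can a fixed minimum query size.

It is well known that a linear number of random queries determines the data. The content of Theorem 1 is that the DBM cannot escape by choosing the most favorable $2n$ queries out of $\gamma n^{3/2}$.

Following Kahn et al. (1995), the proof classifies possible kernel vectors by their concentration probability. Counting vectors in such classes is a standard method (Nguyen and Vu 2013, Ferber et al. 2021). To avoid a logarithmic loss we need a count that is accurate to a factor $C^n$. We obtain it by counting only the pattern of equalities among the entries.

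## 3. Consistent Perturbation: Attaining the Limit

THEOREM 2. *For every $n$ and every weighted list of $m$ SUM queries of size at least two, there is a moderate vector $x$ with*
$$W(K(x))\ge c\,m^{-1/3}\,W(M).$$
*For unit weights this reads $|K(x)|\ge cm^{2/3}$. A randomized algorithm finds such an $x$ in expected polynomial time, without access to $a$.*

Theorem 1 shows that the exponent is optimal. The ratio two is also optimal. If three nonzero numbers sum to zero, the largest magnitude is at least twice the smallest. With a smaller ratio, therefore, no query of size three can remain exact.

Two examples show what the theorem requires. First, it fails for arbitrary linear queries, since any two of the vectors $(1,j)^T$, $j\in M$, disclose both records. Second, a maximal safe set need not be large. In the target set consisting of $\{1,2\}$ and all $\{1,2,i\}$ with $i\ge 3$, the first query alone is a maximal safe set.

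Replicating queries reduces the theorem to unit weights. For the rest of this section we assume unit weights, allow repeated queries, take $m$ large, and put
$$t:=\lceil m^{2/3}\rceil .$$

The algorithm samples $t$ queries and compares a typical query with their span. If it is close to the span, we make it exact with probability of order $t^{-1/2}$, which gives about $m/\sqrt t$ exact answers. If it is far from the span, the sampled answers can be adjusted almost separately, and we make a constant fraction of them exact. Our choice of $t$ balances the two outcomes.

### 3.1. Exact Answers by Rounding

For $y\in[-1,1]^n$ let $F(y):=\{i:|y_i|<1\}$. Define a random moderate vector $x=\mathrm{ROUND}(y)$ as follows. Set $x_i=y_i$ for $i\notin F(y)$. For $i\in F(y)$ choose $x_i$ independently, with
$$\Pr\{x_i=1\}=\Pr\{x_i=-1\}=\frac18,\qquad \Pr\{x_i=\pm2\}=\frac38\pm\frac{y_i}4 .$$
Then $\mathrm E[x]=y$. The following is a case of the classical local limit theorem.

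PROPOSITION 1. *For every $B\ge0$ there are $\kappa>0$ and $k_0$ such that, for every SUM query $q$ with $k:=|q\cap F(y)|\ge k_0$ and $|q^Ty|\le B\sqrt k$,*
$$\Pr\{q^T\mathrm{ROUND}(y)=0\}\ge \kappa/\sqrt k .$$
*When $y=0$ one may take $k_0=2$.*

We obtain a suitable $y$ from the next proposition. It is a deterministic form, for a single quadratic objective, of the rounding of Bansal and Garg (2017) and Bansal (2019). Larsen (2019) uses a related spectral step.

PROPOSITION 2. *Let $V\subset\mathbb R^n$ be a subspace of dimension at most $t$, let $J\subset N$, and let $G$ be a positive semidefinite $n\times n$ matrix. There is $y\in[-1,1]^n\cap V^\perp$ with*
$$y_i=0\ \ (i\in J),\qquad |F(y)\setminus J|<2t,\qquad y^TGy\le 2\operatorname{tr}G .$$
*For rational data it can be found in polynomial time.*

### 3.2. A Reserve of Records

Proposition 1 needs enough fractional entries in a query to absorb the error $q^Ty$. Too many of them, however, make an exact answer unlikely. We therefore reserve a set $J$ of records in advance, and measure the error of each query against the number of reserved records it contains.

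PROPOSITION 3. *Suppose that at least $m/2$ queries have size greater than $t$. In expected polynomial time one can find $M'\subset M$ with $|M'|\ge m/4$ and $J\subset N$ such that the numbers $h_j:=|q_j\cap J|$ satisfy*
$$t^{1/4}/2\le h_j\le 3t\qquad(j\in M'),\tag{1}$$
$$\frac1{|M'|}\sum_{j\in M':\,i\in q_j}\frac1{h_j}\le\frac6t\qquad(i\notin J).\tag{2}$$

Condition (2) says that no record outside the reserve affects many queries that have few reserved records. We obtain it by the local search used for proportional approval voting (Aziz et al. 2018), with queries as voters and records as candidates.

### 3.3. Exact Answers by Repair

Suppose that each of $k$ queries is far from the span of the others, and that we wish to shift their answers by given amounts $b_j$. The next result achieves half of the shifts exactly while changing no record by more than one unit.

PROPOSITION 4. *Let $q_1,\dots,q_k$ be SUM queries and $d_1,\dots,d_k$ positive integers. Suppose that each $q_j$ has Euclidean distance at least $d_j$ from the span of the others, and that $\sum_j|b_j|/d_j\le k/600$. Draw $\hat g_1,\dots,\hat g_k$ independently and uniformly from the multiples of $1/(600n)$ in $[0,1)$, and let $z$ solve*
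$$\text{(REP)}\qquad\min\Big\{\sum_{j=1}^k \hat g_j\,\frac{|b_j-q_j^Tz|}{d_j}: z\in[-1,1]^n\Big\}.$$
*With probability at least $1/2$, the equation $q_j^Tz=b_j$ holds for at least $k/2$ indexes $j$.*

Problem REP is a linear program. The proposition is an algorithmic relative of the theorems that find cubes in coordinate projections of convex bodies (Elton 1983, Mendelson and Vershynin 2003). The volume estimate in its proof follows the approach of Ball and Pajor (1990).

### 3.4. The Algorithm

ALGORITHM 1. The algorithm computes a moderate $x$ with $|K(x)|\ge c_0m^{2/3}$, where $c_0>0$ is a sufficiently small absolute constant.

*Initialization step:* If at least $m/2$ queries have size at most $t$, generate candidates $\mathrm{ROUND}(0)$ until the stopping rule applies. Otherwise compute $M'$ and $J$ by Proposition 3, and set $d_j:=D\lceil\sqrt{h_j}\,\rceil$ for $j\in M'$, where $D:=10800$. Find a vertex $y^0$ of
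$$\{y\in[-1,1]^n: q_j^Ty=0\ \ (j\in M)\}.$$

*Iteration step:*

1. Draw $j_1,\dots,j_t$ independently and uniformly from $M'$.

2. (Rounding.) Let $V$ be the span of $q_{j_1},\dots,q_{j_{t-1}}$, and let $r_j$ be the projection of $q_j$ onto $V^\perp$. Put
$$R:=\{j\in M':\|r_j\|_2<d_j\},\qquad G:=\sum_{j\in R}r_jr_j^T/d_j^2 .$$
Obtain $y$ from Proposition 2. The first candidate is $\mathrm{ROUND}(y)$.

3. (Repair.) Call position $l$ *isolated* if $q_{j_l}$ has distance at least $d_{j_l}$ from the span of the queries in the other $t-1$ positions. Let $S$ be the set of indexes in isolated positions. If $S\neq\emptyset$, find a vertex $y'$ of
$$\{y\in[-1,1]^n: y_i=y^0_i\ \ (i\notin F(y^0)),\quad q_j^Ty=0\ \ (j\in S)\}.$$
Choose independent signs $\sigma_i\in\{-1,1\}$ with means $y'_i$. Solve REP for the queries in $S$ with $b_j:=-3q_j^T\sigma$. The second candidate is $(3\sigma+z)/2$.

*Stopping rule:* Return the first candidate $x$ with $|K(x)|\ge c_0m^{2/3}$.

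Every candidate is moderate, whatever the random choices. We prove that the expected number of iterations is $O(m^{1/3})$.

## 4. Consequences for the Design Stage

### 4.1. Databases of a Given Size

Consider all sets of $m$ distinct SUM queries of size at least two on $n$ records. Let $g(m,n)$ be the minimum, over these sets, of the size of a largest safe subset. Let $g^*(m,n)$ be the corresponding minimum of $\max\{|K(x)|:x\text{ moderate}\}$.

COROLLARY 1. *For all sufficiently large $n$ and $1\le m\le2^{n/3}$,*
$$c\Big(m^{2/3}+\frac m{\sqrt n}\Big)\le g^*(m,n)\le g(m,n)\le C\Big(m^{2/3}+\frac m{\sqrt n}\Big).$$

The fraction $n^{-1/2}$ found by Miller et al. for the full set of queries is therefore already reached, up to a constant, with $n^{3/2}$ queries. Below that point the order of the worst case does not depend on $n$.

### 4.2. Interval Protection

Nunez et al. also consider users who know that $a\ge0$. Their condition (8) requires that, given the exact answers, the feasible range of each $a_i$ have length at least $\epsilon/\delta$, where $\epsilon$ and $\delta$ are the protection parameters. Their problem OPT2 maximizes $W(K)$ under this condition.

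Suppose that $a_i\ge\epsilon/\delta$ for all $i$, and let $x$ be given by Theorem 2. The two vectors $a\pm\frac{\epsilon}{2\delta}x$ are nonnegative and give the true answers on $K(x)$. They differ by at least $\epsilon/\delta$ in every entry. Hence $K(x)$ is feasible for OPT2, and for such data OPT2 has value at least $cm^{-1/3}W(M)$. When $\epsilon>0$ every feasible set is safe, so Theorem 1 shows that this order is best possible.

Section 4.4 of the same paper samples perturbations until every value moves by more than $\epsilon$. For any $\theta>\epsilon$, the vector $\theta x$ meets this requirement, preserves the answers in $K(x)$, and moves no value by more than $2\theta$.

These statements concern feasible ranges and displacements. They do not bound the posterior beliefs of a user with other prior information.

## 5. Conclusions and Further Work

For SUM queries of size at least two, the best guarantee that depends only on the number of target queries is $\Theta(m^{2/3})$ exact answers. It is attained in expected polynomial time by a perturbation with the smallest possible ratio between its largest and smallest magnitudes. Our constants are far from optimized, and we make no claim about the practical performance of Algorithm 1.

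Two questions remain. The rounding step produces entries in $\{\pm1,\pm2\}$, but the repair step does not. We do not know whether bounded nonzero integer perturbations, which suit count data, achieve the same exponent. We also do not know the exponent when a user already holds some confidential values, which is the insider threat raised by Nunez et al.

## Appendix

### A. Proof of Results

For $x\in\mathbb R^u$ let $\rho(x):=\sup_b\Pr\{q^Tx=b\}$, where $q$ is uniform on $\{0,1\}^u$. Conditioning shows that deleting entries of $x$ cannot decrease $\rho(x)$. Besides Chernoff's bounds and linear programming duality, we use three published results.

* **Halász (1977)**; see Nguyen and Vu (2013, Corollary 6.3). There is a constant $A\ge1$ such that $\rho(x)\le Au^{-5/2}|\{(i,l):x_i=x_l\}|$ for every $x\in\mathbb R^u$ with nonzero entries. In particular, if no value occurs more than $w$ times, then
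$$\rho(x)\le A\,w\,u^{-3/2}.\tag{3}$$
* **Vaaler (1979).** Every section of $[-1,1]^n$ by an $s$-dimensional linear subspace has $s$-dimensional volume at least $2^s$.
* **Santaló (1949).** The volumes of an origin-symmetric convex body in $\mathbb R^s$ and of its polar have product at most the squared volume of the Euclidean unit ball. This is at most $(2\pi e/s)^s$.

**Proof of Theorem 1:** Let $X$ be the set of vectors in $\mathbb R^n$ with at least $n/2$ nonzero entries. A generic vector orthogonal to a set of queries is nonzero at every record that the set does not disclose. It therefore suffices to show that no $2n$ of the queries are all orthogonal to one vector of $X$. We first bound the probability $p$ that $2n$ independent uniform queries are all orthogonal to some vector of $X$.

*Step 1: a fixed subspace.* Let $Z$ be a subspace of dimension $d$, and let $0<r\le1$. We claim that
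$$\Pr\{\text{some }x\in Z\text{ with }\rho(x)\le r\text{ is orthogonal to all }2n\text{ queries}\}\le4^nr^{2n-d}.\tag{4}$$

If the event occurs, there is a set $P$ of $d$ positions whose queries, viewed as linear functionals on $Z$, span all $2n$ of them. Fix $P$ and condition on its queries. Choose $x'\in Z$ orthogonal to them with $\rho(x')\le r$. If there is no such $x'$, this $P$ contributes nothing. Otherwise the spanning property forces each of the other $2n-d$ queries to be orthogonal to $x'$, which has conditional probability at most $r^{2n-d}$. There are at most $4^n$ choices of $P$, so (4) follows.

*Step 2: counting patterns.* By (3), every $x\in X$ has $\rho(x)\le2A/\sqrt n$. Consider the $O(\log n)$ levels $r=2^{1-l}A/\sqrt n$, $l=0,1,\dots$, that are at least $1/n$. If $x\in X$ and $\rho(x)>1/n$, then $r/2<\rho(x)\le r$ for one of these levels. Fix such $x$ and $r$.

List the $d$ distinct nonzero values of $x$ in order of nonincreasing multiplicity. Let $\pi_i$ be the position of $x_i$ in this list, with $\pi_i=0$ when $x_i=0$. We call $\pi$ the *pattern* of $x$. Applying (3) to one entry of each nonzero value gives
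$$d\le(2A/r)^{2/3}\le(2An)^{2/3}.$$

Let $u_k:=|\{i:\pi_i>k\}|$. For $k<d$, the largest multiplicity among these $u_k$ entries is $u_k-u_{k+1}$. Hence (3) gives $(u_k-u_{k+1})u_k^{-3/2}\ge r/(2A)$. By convexity, whenever $u_{k+1}>0$,
$$u_{k+1}^{-1/2}-u_k^{-1/2}\ge\frac{u_k-u_{k+1}}{2u_k^{3/2}}\ge\frac r{4A}.$$
Put $L:=4A/(r\sqrt n)\ge2$. Summing these inequalities yields $u_k\le n\min\{1,L^2/k^2\}$ for all $k\ge1$. Therefore
$$\sum_i\pi_i=\sum_{k\ge0}u_k\le n+n\int_0^\infty\min\{1,L^2/s^2\}\,ds=n+2Ln\le3Ln .$$
The number of patterns at level $r$ is thus at most $\binom{\lfloor3Ln\rfloor+n}{n}\le(4eL)^n$.

*Step 3: the union bound.* A pattern determines a $d$-dimensional subspace containing $x$. It consists of the vectors that vanish where $\pi_i=0$ and are constant on each other level set of $\pi$. Apply (4) to these subspaces, using $r^{-d}\le n^{(2An)^{2/3}}$. For vectors with $\rho(x)\le1/n$, apply (4) with $Z=\mathbb R^n$ and $r=1/n$. We obtain
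$$p\le\Big(\frac4n\Big)^n+n^{(2An)^{2/3}}\sum_r\big(16eLr^2\big)^n .$$
Here $16eLr^2=64eAr/\sqrt n\le128eA^2/n$, and $128e<400$. Hence $p\le(400A^2/n)^n$ for large $n$.

Finally, for $2n\le m\le\gamma n^{3/2}$ we have $\binom m{2n}\le(em/2n)^{2n}\le(2\gamma^2n)^n$. With $\gamma:=1/(40A)$, the total failure probability is at most $(800A^2\gamma^2)^n=2^{-n}$. For $m<2n$ there is nothing to prove. ■

**Proof of Proposition 1:** Let $x=\mathrm{ROUND}(y)$. The variable $Y:=q^Tx$ is integer valued, with mean $\mu=q^Ty$ and variance $v\in[2k,4k]$. We use
$$\Pr\{Y=0\}=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm E[e^{\mathrm i\theta Y}]\,d\theta .$$

Each random entry takes each of the values $1$ and $2$ with probability at least $1/8$. On $[-\pi,\pi]$ its characteristic function therefore has squared modulus at most
$$1-(1-\cos\theta)/32\le e^{-\theta^2/(16\pi^2)}.$$
Thus the range $|\theta|>k^{-2/5}$ contributes at most $e^{-k^{1/5}/(32\pi^2)}$.

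In the remaining range, Taylor expansion for the bounded entries gives
$$\mathrm E[e^{\mathrm i\theta Y}]=e^{\mathrm i\theta\mu-v\theta^2/2}\big(1+O(k^{-1/5})\big).$$
It follows that, uniformly in $y$,
$$\Pr\{Y=0\}=(2\pi v)^{-1/2}e^{-\mu^2/(2v)}+O(k^{-7/10}).$$
Since $\mu^2/(2v)\le B^2/4$, the first assertion follows.

Now let $y=0$. Any $k\ge2$ entries can be assigned values with sum zero, using pairs $(1,-1)$ and at most one triple $(1,1,-2)$. The probability is therefore at least $8^{-k}$. Decreasing $\kappa$ covers the finitely many sizes below $k_0$. ■

**Proof of Proposition 2:** Let $\phi(y):=y^TGy-2\sum_iG_{ii}y_i^2$. We start from $y=0$ and keep $y\in[-1,1]^n\cap V^\perp$, $y_i=0$ for $i\in J$, and $\phi(y)\le0$.

Suppose that $I:=F(y)\setminus J$ has $k\ge2t$ elements. Restricted to vectors supported on $I$, the form $\phi$ has fewer than $k/2$ positive eigenvalues. To see this, note that coordinates with $G_{ii}=0$ do not occur in $\phi$, and rescale the others so that $G_{ii}=1$. The positive eigenvalues of $\phi$ then correspond to the eigenvalues greater than two of a positive semidefinite matrix of trace at most $k$.

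The vectors supported on $I$ and orthogonal to $V$ form a subspace of dimension at least $k-t\ge k/2$. Hence this subspace contains some $u\ne0$ with $\phi(u)\le0$, and symmetric Gaussian elimination finds one.

The function $s\mapsto\phi(y+su)$ is concave. At one endpoint of the interval on which $y+su\in[-1,1]^n$, its value is therefore at most $\phi(y)$. Moving to that endpoint makes $I$ smaller.

After at most $n$ moves we have $|I|<2t$, and $\phi(y)\le0$ gives $y^TGy\le2\operatorname{tr}G$. Each direction $u$ is computed from $I$ and the input alone, so the encoding lengths remain polynomial. ■

**Proof of Proposition 3:** We first find $M'$ with $|M'|\ge m/4$ and a set $J_0$ such that
$$t^{1/4}/2\le|q_j\cap J_0|\le2t\qquad(j\in M').\tag{5}$$

Call a query large if its size exceeds $t$. Choose $\lfloor t^{1/4}\rfloor$ records from each large query, and let $\Gamma$ be the union of the choices. Since $m\le t^{3/2}$, we have $|\Gamma|\le t^{7/4}$. If at least $m/4$ large queries meet $\Gamma$ in at most $t$ records, let $M'$ index them and put $J_0:=\Gamma$.

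Otherwise let $M'$ index the large queries that meet $\Gamma$ in more than $t$ records. There are at least $m/4$ of them. Form $J_0$ by keeping each record of $\Gamma$ independently with probability $t^{-3/4}$. For $j\in M'$ the mean of $|q_j\cap J_0|$ lies in $[t^{1/4},t]$. By Chernoff's bounds, (5) fails with probability at most $2m\exp(-t^{1/4}/8)=o(1)$. We repeat the sampling until (5) holds.

Now put $\beta:=|M'|/t$ and start from $J=J_0$. In what follows, $\sum_{j\sim i}$ runs over the $j\in M'$ with $i\in q_j$. Apply either of these moves for as long as one is available:

* add a record $i\notin J$ if $\sum_{j\sim i}1/(h_j+1)\ge3\beta$;
* remove a record $i\in J\setminus J_0$ if $\sum_{j\sim i}1/h_j\le\beta$.

Let $H(h):=1+1/2+\dots+1/h$. Each move increases $\sum_{j\in M'}H(h_j)-2\beta|J|$ by at least $\beta$. This quantity lies between $-2\beta n$ and $\beta tH(n)$, so there are at most $2n+tH(n)$ moves.

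When no move is available,
$$\beta\,|J\setminus J_0|\le\sum_{i\in J}\sum_{j\sim i}\frac1{h_j}=|M'|=\beta t .$$
Together with (5) and $J_0\subset J$, this gives (1). For $i\notin J$ we have $\sum_{j\sim i}1/h_j\le2\sum_{j\sim i}1/(h_j+1)<6\beta$, which is (2). ■

**Proof of Proposition 4:** Put $p_j:=q_j/d_j$ and $\beta_j:=b_j/d_j$. Each $p_j$ has distance at least one from the span of the others. The dual basis $u_1,\dots,u_k$ in the span of the $p_j$ therefore satisfies
$$u_j^Tp_j=1,\qquad u_j^Tp_l=0\ \ (l\ne j),\qquad \|u_j\|_2\le1 .$$

*Step 1: a volume bound.* Let $s:=\lceil k/2\rceil$. For a set $U$ of $s$ indexes define
$$C_U:=\{(u_j^Tv)_{j\in U}: v\in\mathbb R^n,\ \|v\|_1\le1\}.$$
This is an origin-symmetric convex body with polar $\{\theta:\|\sum_{j\in U}\theta_ju_j\|_\infty\le1\}$. The injective map $\theta\mapsto\sum_{j\in U}\theta_ju_j$ sends the polar onto a central section of $[-1,1]^n$. By Hadamard's inequality this map does not increase $s$-dimensional volume. Vaaler's theorem then shows that the polar has volume at least $2^s$, and Santaló's inequality gives
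$$\operatorname{vol}(C_U)\le(\pi e/s)^s.\tag{6}$$

*Step 2: duality.* Problem REP can be written as
$$\min_{z\in[-1,1]^n}\ \max_{|\lambda_j|\le\hat g_j}\ \sum_j\lambda_j(\beta_j-p_j^Tz).$$
Let $\lambda$ form a saddle point with the optimal $z$, and put $v:=\sum_j\lambda_jp_j$. The optimal value equals $\sum_j\lambda_j\beta_j-\|v\|_1$ and is nonnegative. Hence
$$\|v\|_1\le\sum_j|\beta_j|\le k/600 .$$
Moreover, if equation $j$ is violated, then $\lambda_j=\eta_j\hat g_j$, where $\eta_j$ is the sign of $\beta_j-p_j^Tz$.

*Step 3: many violations are unlikely.* We may regard $\hat g_j$ as the result of rounding down a variable $g_j$, where the $g_j$ are independent and uniform on $[0,1)$. Suppose that all equations in a set $U$ of size $s$ are violated, and put
$$v':=v+\sum_{j\in U}\eta_j(g_j-\hat g_j)p_j .$$
Since $\|p_j\|_1\le n$, we have $\|v'\|_1\le k/300\le s/150$. Also $u_j^Tv'=\eta_jg_j$ for $j\in U$. Thus
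$$(\eta_jg_j)_{j\in U}\in\frac s{150}\,C_U .$$

For fixed $U$ and fixed signs, (6) bounds the probability of this event by $(\pi e/150)^s$. There are at most $2^k2^s\le8^s$ choices of $U$ and signs. The probability of $s$ or more violations is therefore at most $(8\pi e/150)^s<1/2$. ■

**Proof of Theorem 2:** First assume unit weights and large $m$. We show that the best candidate of one iteration satisfies
$$\mathrm E\,|K(x)|\ge c_1m^{2/3}\tag{7}$$
for an absolute constant $c_1>0$.

If at least $m/2$ queries have size at most $t$, Proposition 1 with $y=0$ gives $\mathrm E|K(x)|\ge\kappa m/(2\sqrt t)$, and (7) holds.

Otherwise let $\alpha$ be the probability that position $t$ is isolated. By symmetry every position is isolated with probability $\alpha$. Isolated positions hold distinct queries, and position $t$ is isolated exactly when $j_t\notin R$. Since $j_t$ is independent of $R$,
$$\mathrm E|S|=\alpha t,\qquad \mathrm E|R|=(1-\alpha)|M'|.\tag{8}$$

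*Case 1: $\alpha\le1/2$.* Consider the rounding step. Since $y\in V^\perp$, we have $q_j^Ty=r_j^Ty$. Consequently
$$\sum_{j\in R}\frac{(q_j^Ty)^2}{d_j^2}=y^TGy\le2\operatorname{tr}G\le2|R| .$$
At least half of the indexes $j\in R$ therefore satisfy $|q_j^Ty|\le2d_j\le4D\sqrt{h_j}$.

Because $J\subset F(y)$ and $|F(y)\setminus J|<2t$, condition (1) gives
$$t^{1/4}/2\le h_j\le|q_j\cap F(y)|\le5t .$$
For large $m$, Proposition 1 applies to these indexes with $B=4D$. By (8),
$$\mathrm E|K(x)|\ge\frac{\kappa\,\mathrm E|R|}{2\sqrt{5t}}\ge\frac{\kappa m}{16\sqrt{5t}},$$
which gives (7).

*Case 2: $\alpha>1/2$.* Consider the repair step. By (8) and $|S|\le t$, we have $|S|\ge t/4$ with probability at least $1/3$.

The vertex $y^0$ does not depend on the sample, and $|F(y^0)|\le m$. For $i\in F(y^0)\setminus J$ define the load
$$\Lambda_i:=\sum_{l:\,i\in q_{j_l}}1/h_{j_l}.$$
By (1) and (2), this is a sum of $t$ independent terms in $[0,2t^{-1/4}]$, and its mean is at most $6$. Chernoff's bound gives $\Pr\{\Lambda_i>12\}\le\exp(-t^{1/4})$. For large $m$, it follows that with probability at least $1/4$ we have $k:=|S|\ge t/4$ and all these loads are at most $12$. Fix such a sample.

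The polytope in step 3 contains $y^0$, so it is nonempty. Its vertex $y'$ satisfies $F(y')\subset F(y^0)$ and $|F(y')|\le k$, as in the rounding argument of Beck and Fiala (1981). For $j\in S$, the variable $q_j^T\sigma$ has mean zero and variance at most $|q_j\cap F(y')|$. Counting records inside and outside $J$ separately,
$$\mathrm E\sum_{j\in S}\frac{(q_j^T\sigma)^2}{h_j}\le\sum_{j\in S}\frac{|q_j\cap J|}{h_j}+\sum_{i\in F(y')\setminus J}\Lambda_i\le13k .$$
With probability at least $1/2$ the sum under the expectation is at most $26k$. The Cauchy–Schwarz inequality then gives
$$\sum_{j\in S}\frac{|b_j|}{d_j}\le\frac3D\sum_{j\in S}\frac{|q_j^T\sigma|}{\sqrt{h_j}}\le\frac{3\sqrt{26}}{D}\,k\le\frac k{600}.$$

The queries in $S$ satisfy the distance hypothesis of Proposition 4, because their positions are isolated. So with probability at least $1/2$, at least $k/2\ge t/8$ of them satisfy $q_j^Tz=-3q_j^T\sigma$. These queries are orthogonal to the second candidate. Altogether
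$$\mathrm E|K(x)|\ge\frac14\cdot\frac12\cdot\frac12\cdot\frac t8,$$
which again gives (7).

*Running time.* Take $c_0:=c_1/2$. Since $|K(x)|\le m$, inequality (7) shows that an iteration succeeds with probability at least $c_0m^{-1/3}$. Each iteration consists of rational linear algebra and linear programs of polynomial size.

*Small $m$ and general weights.* If $m$ is below a fixed constant, make the heaviest query exact as in the last paragraph of the proof of Proposition 1, and set the other entries to $1$. This retains weight at least $W(M)/m$, which suffices after decreasing $c$.

Otherwise replace query $j$ by $\lfloor2mw_j/W(M)\rfloor$ copies. The new list has between $m$ and $2m$ members, so the unit-weight result makes at least $c_0m^{2/3}$ copies exact. The number of exact copies is at most $2mW(K(x))/W(M)$. Hence $W(K(x))\ge(c_0/2)m^{-1/3}W(M)$. ■

**Proof of Corollary 1:** Theorem 2 gives $g^*\ge cm^{2/3}$. Proposition 1 with $y=0$ gives $g^*\ge\kappa m/\sqrt n$. Also $g^*\le g$, because $K(x)$ is safe when $x$ is moderate.

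For the upper bound let $n_0$ be a large constant, let $n\ge n_0$, and put
$$n':=\min\big\{n,\ \max\{n_0,\lceil(m/\gamma)^{2/3}\rceil\}\big\}.$$
Then $m\le2^{n'/3}$. Draw $m$ uniform queries on the first $n'$ records. Split them into as few groups as possible of size at most $\gamma n'^{3/2}$.

The probability that two queries coincide, that some query has size below two, or that Theorem 1 fails for some group is at most $(m^2+m(n'+1)+m)2^{-n'}<1$. When none of these occurs, a safe set contains fewer than $2n'$ queries from each group. Its size is therefore $O(n'+m/\sqrt{n'})=O(m^{2/3}+m/\sqrt n)$. ■
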